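# Sharp reliability constants for discontinuous Galerkin error estimators in state constrained optimal control of convection diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case reliability constant of the residual estimator of Yücel and Benner for upwind symmetric interior penalty Galerkin approximations of state constrained control problems with Moreau–Yosida regularization. Let $\varepsilon\in(0,1]$ be the diffusion, $\alpha\in[0,1]$ the reaction and $\delta\in(0,1]$ the regularization parameter. For constant coefficients, homogeneous Dirichlet conditions and fixed control cost on a convex polygon, the constant is at most of order
$$\delta^{-1/4}(\varepsilon+\alpha\delta)^{-1/2}+\varepsilon^{1/4}\delta^{-5/8}.$$
On the unit square this order is attained for all values of the three parameters. For $\alpha=1$ and $\varepsilon$ below a small multiple of $\delta^{1/2}$, it cannot be improved by any estimator that is uniformly efficient when the multiplier vanishes and whose indicators use only information from regions of diameter a small multiple of $\delta^{1/2}$. For the Lavrentiev regularization with $\alpha>0$, we show that the corresponding estimator can vanish while the error does not.

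## 1 Introduction

This paper concerns a posteriori error estimation for the problem
$$\text{minimize } J(y,u)\quad\text{s.t.}\quad -\varepsilon\Delta y+\beta\cdot\nabla y+\alpha y=f+u,\qquad y^a\le y\le y^b .$$
The multipliers of pointwise state constraints are in general only measures, so the constraints are usually regularized. The Moreau–Yosida approach [6] penalizes their violation with a weight $1/\delta$. Since $\delta$ has to tend to zero, one needs to know how error estimates depend on it.

For a single convection diffusion equation, Verfürth [11] obtained estimates that are uniform in $\varepsilon$ by adding a dual norm of the convective derivative to the energy norm. Schötzau and Zhu [10] did the same for the upwind symmetric interior penalty Galerkin (SIPG) method. Yücel and Benner [12] applied this estimator to regularized state constrained problems. Their reliability estimate requires a positive reaction coefficient and does not quantify the dependence on $\delta$. Their experiments show that adaptive refinement works well for a range of values of $\delta$.

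For control constraints, estimates uniform in $\varepsilon$ are given in [1]. For elliptic problems with state constraints, an estimator that includes the regularization error is derived in [9], and a goal-oriented one in [4]. The closest parameter-explicit analysis that we know is that of Gaspoz, Kreuzer, Veeser and Wollner [2]. For conforming methods without state constraints, they reduce the gap between the upper and lower bounds of [7] to $O(\omega^{-1/2})$, where $\omega$ is the control cost. A lower bound for a reliability constant in terms of the control cost, in a transport problem, appears in [8, App. A]. We know of no earlier determination of the dependence on the Moreau–Yosida parameter.

We consider constant coefficients with $|\beta|=1$, $0\le\alpha\le1$, and $0<\varepsilon,\delta\le1$. We prove that the reliability constant of the estimator of [12] is at most of order
$$R(\varepsilon,\delta,\alpha)=\delta^{-1/4}(\varepsilon+\alpha\delta)^{-1/2}+\varepsilon^{1/4}\delta^{-5/8}\tag{1.1}$$
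on convex polygons (Theorem 4.3), and exactly of this order on the unit square with $\beta=(1,0)^T$ (Theorem 5.5). For $\alpha=1$ there are three regimes:

| regime | $\varepsilon\le\delta$ | $\delta\le\varepsilon\le\delta^{1/2}$ | $\delta^{1/2}\le\varepsilon\le1$ |
|---|---|---|---|
| order of $R$ | $\delta^{-3/4}$ | $\varepsilon^{-1/2}\delta^{-1/4}$ | $\varepsilon^{1/4}\delta^{-5/8}$ |

For $\alpha=0$ and fixed $\delta$, the order is $\varepsilon^{-1/2}$. Thus the positivity assumption in [12] is necessary for uniformity in $\varepsilon$, although the loss is smaller than the factor $\varepsilon^{-1}$ in [12, Rem. 4.2]. We also find the sharp constants for the control error and for the energy error of the adjoint.

The two terms in (1.1) have different causes. The first comes from transport. A residual next to the inflow boundary shifts the state downstream, and a constraint at distance $\delta^{1/2}$ reacts with a multiplier of size $1/\delta$. The second comes from the jumps of the discontinuous state. It is already present for constant data on a fixed mesh (Proposition 5.4).

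Local modifications of the estimator cannot remove the first term (Theorem 5.6). Let $\alpha=1$, and consider estimators that are uniformly efficient when the multiplier vanishes and whose indicators see regions of diameter $d/2$, where $\kappa\delta^{1/2}\le d\le\kappa$ for a small constant $\kappa$. For $d=\kappa\delta^{1/2}$ and $\varepsilon\le d$, none of them has a constant of smaller order than $R$. For larger $d$, they still lose a factor $(\delta d)^{-1/2}$ when $\varepsilon$ is small enough.

Sections 2 and 3 describe the problem and its discretization. Section 4 introduces the estimator and proves the upper bounds. Section 5 contains the lower bounds and an example for the Lavrentiev regularization. Statement numbers for [12] refer to its preprint version.

## 2 Optimal control problem

Let $\Omega\subset\mathbb R^2$ be a convex polygon and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_S$ for the norm of $L^2(S)$. The coefficients are constant and satisfy
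$$|\beta|=1,\qquad 0\le\alpha\le1,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le1,\qquad\omega>0.\tag{2.1}$$
The parameter $r_0$ of [12] is then $\alpha$. We set
$$A=-\varepsilon\Delta+\beta\cdot\nabla+\alpha,\qquad A^*=-\varepsilon\Delta-\beta\cdot\nabla+\alpha,\qquad a(w,v)=\varepsilon(\nabla w,\nabla v)+(\beta\cdot\nabla w+\alpha w,v).$$

Given $f,y^d,u^d\in L^2(\Omega)$ and bounds $y^a\le y^b$ in $L^\infty(\Omega)$, define
$$\sigma(v)=\delta^{-1}\big(\max\{0,v-y^b\}+\min\{0,v-y^a\}\big).$$
At each point of $\Omega$, this function of $v$ is nondecreasing with Lipschitz constant $1/\delta$. The regularized problem is to minimize
$$J(y,u)=\tfrac12\|y-y^d\|^2+\tfrac\omega2\|u-u^d\|^2+\tfrac\delta2\|\sigma(y)\|^2$$
over $(y,u)\in V\times L^2(\Omega)$ subject to $Ay=f+u$. Its unique solution is characterized by the existence of $p\in V$ with
$$a(y,v)=(f+u,v),\qquad a(v,p)=(y-y^d+\sigma(y),v)\quad\forall v\in V,\qquad \omega(u-u^d)+p=0.\tag{2.2}$$

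We also allow $y^a=-\infty$ or $y^b=+\infty$ on parts of $\Omega$. Since $y\in H^2(\Omega)\subset L^\infty(\Omega)$, such values can be replaced by large finite constants without changing the solution. The same is true for the discrete solution below.

## 3 Discretization of the optimal control problem

Let $\mathcal T_h$ be a conforming, shape-regular triangulation with edges $\mathcal E_h$ and interior edges $\mathcal E_h^0$. Let $V_h$ be the space of discontinuous piecewise linear functions and $\Pi$ the $L^2$ projection onto $V_h$. Jumps $[\![\cdot]\!]$ and averages $\{\!\{\cdot\}\!\}$ have their usual meaning. In particular, $[\![\nabla v]\!]$ is the sum of the two outward normal derivatives, and $[\![v]\!]=v\mathbf n$ on boundary edges. The upwind SIPG form is
$$\begin{aligned}a_h(w,v)={}&\sum_{K}\int_K\big(\varepsilon\nabla w\cdot\nabla v+(\beta\cdot\nabla w+\alpha w)v\big)+\sum_K\int_{\partial K^-}\beta\cdot\mathbf n_K\,(w^e-w)v\\&-\sum_{E\in\mathcal E_h}\int_E\Big(\{\!\{\varepsilon\nabla w\}\!\}\cdot[\![v]\!]+\{\!\{\varepsilon\nabla v\}\!\}\cdot[\![w]\!]-\frac{\sigma_0\varepsilon}{h_E}[\![w]\!]\cdot[\![v]\!]\Big).\end{aligned}$$
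Here $\partial K^-$ is the inflow boundary of $K$, and $w^e$ is the exterior trace, taken as zero on $\partial\Omega$. The penalty parameter $\sigma_0\ge1$ is fixed and large enough for coercivity.

Define $A_h:V_h\to V_h$ by $(A_hw,v)=a_h(w,v)$, and let $A_h^*$ be its $L^2$ adjoint. The discrete solution $(y_h,u_h,p_h)\in V_h^3$ is the unique solution of
$$A_hy_h=\Pi f+u_h,\qquad A_h^*p_h=\Pi\big(y_h-y^d+\sigma(y_h)\big),\qquad\omega(u_h-\Pi u^d)+p_h=0.\tag{3.1}$$

## 4 The residual-type error estimator

For $v\in V+V_h$ we use the norms of [10]:
$$|||v|||^2=\sum_K\big(\varepsilon\|\nabla v\|_K^2+\alpha\|v\|_K^2\big)+\sum_{E\in\mathcal E_h}\frac{\sigma_0\varepsilon}{h_E}\|[\![v]\!]\|_E^2,\qquad |\beta v|_*=\sup_{0\ne w\in V}\frac{(\beta v,\nabla w)}{|||w|||},$$
$$|v|_A^2=|\beta v|_*^2+\sum_{E\in\mathcal E_h}\Big(\alpha h_E+\frac{h_E}\varepsilon\Big)\|[\![v]\!]\|_E^2,\qquad N(v)=|||v|||+|v|_A .$$
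The error measured in [12] is
$$\mathrm{err}=\|u-u_h\|+N(y-y_h)+N(p-p_h).$$

Let $\rho_S=\min\{h_S\varepsilon^{-1/2},\alpha^{-1/2}\}$ for an element or edge $S$, with $\alpha^{-1/2}=\infty$ if $\alpha=0$. Set
$$\eta(w_h,r)^2=\sum_K\rho_K^2\|r\|_K^2+\sum_{E\in\mathcal E_h^0}\frac{\rho_E}{\varepsilon^{1/2}}\|[\![\varepsilon\nabla w_h]\!]\|_E^2+\sum_{E\in\mathcal E_h}\Big(\frac{\sigma_0\varepsilon}{h_E}+\alpha h_E+\frac{h_E}\varepsilon\Big)\|[\![w_h]\!]\|_E^2 .$$
The estimator is given by $\eta^2=\eta(y_h,r^y)^2+\eta(p_h,r^p)^2$, with the elementwise residuals
$$r^y=\Pi f+u_h-\beta\cdot\nabla y_h-\alpha y_h,\qquad r^p=y_h-\Pi y^d+\sigma(y_h)+\beta\cdot\nabla p_h-\alpha p_h .$$
The data approximation error is
$$\theta^2=\sum_K\rho_K^2\big(\|f-\Pi f\|_K^2+\|y^d-\Pi y^d\|_K^2\big)+\|u^d-\Pi u^d\|^2 .$$
We have placed the squares in the weights as in [10], correcting evident misprints in [12].

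Unless stated otherwise, the constants in $\lesssim$ and $\gtrsim$ depend only on $\Omega$, $\omega$, $\sigma_0$ and the shape regularity. They do not depend on $\varepsilon$, $\delta$, $\alpha$, the mesh size or the data.

We use the following result of [10, Thms. 3.2 and 3.3]. Let $w\in V$ solve $Aw=G\in L^2(\Omega)$. Put $w_h=A_h^{-1}\Pi G$, $r=\Pi G-\beta\cdot\nabla w_h-\alpha w_h$ and $\Theta^2=\sum_K\rho_K^2\|G-\Pi G\|_K^2$. Then
$$N(w-w_h)\lesssim\eta(w_h,r)+\Theta,\qquad\eta(w_h,r)\lesssim N(w-w_h)+\Theta.\tag{4.1}$$
The case $\alpha=0$ is allowed, and the reaction affects the constants only through the parameter $c_*$ of [10], which equals $1$ here. The same estimates hold for the adjoint equation, because $A_h^*$ is the upwind SIPG operator for $-\beta$.

Three elementary bounds will also be needed. For $v,w\in V$, integration by parts gives $a(v,v)=|||v|||^2$ and
$$|a(v,w)|\le\min\{N(v)\,|||w|||,\ |||v|||\,N(w)\}.\tag{4.2}$$
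If $v\in L^2(\Omega)$, and $w\in V$ solves $Aw=G$ or $A^*w=G$, then
$$|\beta v|_*\le\varepsilon^{-1/2}\|v\|,\qquad|\beta w|_*\le|||w|||+\alpha^{-1/2}\|G\|.\tag{4.3}$$

### 4.1 Reliability estimates

We split the error by the standard auxiliary problems; see [2, 7, 12]. Let $\hat y,\hat p\in V$ solve $A\hat y=f+u_h$ and $A^*\hat p=y_h-y^d+\sigma(y_h)$. Set
$$\xi_y=\hat y-y_h,\quad\xi_p=\hat p-p_h,\quad Y=y-\hat y,\quad P=p-\hat p,\quad e_y=Y+\xi_y,\quad e_p=P+\xi_p,\quad e_u=u-u_h .$$
Then
$$AY=e_u,\qquad A^*P=g:=e_y+\sigma(y)-\sigma(y_h).\tag{4.4}$$

**Lemma 4.1.** *The quantity $n:=N(\xi_y)+N(\xi_p)+\|u^d-\Pi u^d\|$ satisfies $n\lesssim\eta+\theta$.*

*Proof.* Apply (4.1) to $\hat y$ and $\hat p$. On each element, $r^p$ is the orthogonal sum of $\Pi r^p$ and $\sigma(y_h)-\Pi\sigma(y_h)$. Hence the contribution of $\sigma(y_h)$ to $\Theta$ is bounded by $\eta$. □

The next lemma extends (4.2) to discontinuous functions.

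**Lemma 4.2.** *Let $w\in V$ solve $Aw=G$ or $A^*w=G$ with $G\in L^2(\Omega)$. Then*
$$|(G,v)|\lesssim N(v)\big(|||w|||+\varepsilon^{1/4}|||w|||^{1/2}\|G\|^{1/2}\big)\qquad\forall v\in V+V_h .$$

*Proof.* Since $\Omega$ is convex, $w\in H^2(\Omega)$ and $\|D^2w\|\le\|\Delta w\|$; see [3]. Testing the equation with $w$ gives $\alpha\|w\|\le\|G\|$. Therefore
$$\varepsilon\|D^2w\|\le2\|G\|+\|\nabla w\|.\tag{4.5}$$
Elementwise integration by parts gives
$$(G,v)=\sum_K\varepsilon(\nabla w,\nabla v)_K+\alpha(w,v)\pm(\beta v,\nabla w)-\sum_{E\in\mathcal E_h}\int_E\varepsilon\nabla w\cdot[\![v]\!].$$
The first three terms together are bounded by $N(v)|||w|||$. For the last one we use the trace inequality
$$\|\nabla w\|_E^2\lesssim h_E^{-1}\|\nabla w\|_K^2+\|\nabla w\|_K\|D^2w\|_K\qquad(E\subset\partial K).$$
Since $\varepsilon/h_E+h_E/\varepsilon\ge2$, we have $\sum_E\|[\![v]\!]\|_E^2\le N(v)^2$. The edge sum is therefore
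$$\lesssim N(v)\Big(|||w|||+\big(\varepsilon\|\nabla w\|\cdot\varepsilon\|D^2w\|\big)^{1/2}\Big).$$
By (4.5), the product under the root is at most $2\varepsilon^{1/2}|||w|||\,\|G\|+|||w|||^2$. □

**Theorem 4.3.** *Let $\Omega$ be a convex polygon, assume (2.1), and put $\gamma=1+\varepsilon^{1/4}\delta^{-1/8}$. The solutions of (2.2) and (3.1) satisfy*
$$\|u-u_h\|\lesssim\gamma\delta^{-1/4}(\eta+\theta),\qquad|||p-p_h|||\lesssim\gamma\delta^{-1/2}(\eta+\theta),\qquad\mathrm{err}\lesssim R(\varepsilon,\delta,\alpha)(\eta+\theta).$$

*Proof.* Put $t=\delta^{-1/4}\ge1$ and $X^2=\omega\|e_u\|^2+(g,e_y)$. Pointwise, $g$ is $e_y$ times a factor in $[1,1+1/\delta]$. Moreover $e_p=-\omega e_u+\omega(u^d-\Pi u^d)$. Hence
$$\|e_u\|+\|e_y\|\lesssim X,\qquad\|g\|\lesssim t^2X,\qquad\|e_p\|\lesssim X+n.\tag{4.6}$$
By (4.4), $(e_u,P)=a(Y,P)=(g,Y)$. Substituting $Y=e_y-\xi_y$ and $P=e_p-\xi_p$ gives
$$X^2=(g,\xi_y)-(e_u,\xi_p)+\omega(e_u,u^d-\Pi u^d).\tag{4.7}$$

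We first estimate $Y$. Lemma 4.2 and (4.6) give
$$|||Y|||^2=(e_u,e_y)-(e_u,\xi_y)\lesssim X^2+n(|||Y|||+X).$$
Thus $|||Y|||\lesssim X+n$, and Lemma 4.2 yields $|(e_u,\xi_p)|\lesssim n(X+n)$.

Now let $Z=X+n+t^{-1}|||P|||$. Lemma 4.2, applied to $P$, gives
$$|(g,\xi_y)|+|(g,\xi_p)|\lesssim n\big(tZ+\varepsilon^{1/4}t^{3/2}Z\big)=t\gamma nZ .$$
So (4.7) implies $X^2\lesssim t\gamma nZ$. From $|||P|||^2=(g,e_p)-(g,\xi_p)$ we obtain
$$t^{-2}|||P|||^2\lesssim X(X+n)+\gamma nZ\lesssim t\gamma nZ .$$
Together these bounds give $Z^2\lesssim t\gamma nZ$, that is,
$$Z\lesssim t\gamma n.\tag{4.8}$$
The first two assertions follow from (4.8) and Lemma 4.1.

The jumps of $e_y$ and $e_p$ are those of $\xi_y$ and $\xi_p$, so only the dual norms remain. By (4.3) and (4.6),
$$|\beta e_p|_*\lesssim\min\big\{\varepsilon^{-1/2}Z,\ tZ+(\alpha\delta)^{-1/2}Z\big\},\qquad|\beta e_y|_*\lesssim\min\big\{\varepsilon^{-1/2}Z,\ Z+\alpha^{-1/2}Z\big\}.$$
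Consequently
$$\mathrm{err}\lesssim\big(t+(\varepsilon+\alpha\delta)^{-1/2}\big)\,t\gamma n .$$
If $\varepsilon\le\delta^{1/2}$, then $\gamma\le2$ and $t\le\sqrt2(\varepsilon+\alpha\delta)^{-1/2}$, which gives the first term of $R$. If $\varepsilon\ge\delta^{1/2}$, then $(\varepsilon+\alpha\delta)^{-1/2}\le t$ and $t^2\gamma\le2\varepsilon^{1/4}\delta^{-5/8}$, which gives the second. □

### 4.2 Efficiency for vanishing multipliers

The following standard observation is needed for the comparison with other estimators in Section 5.4.

**Lemma 4.4.** *If $\alpha=1$ and $\sigma(y)=\sigma(y_h)=0$, then $\eta\lesssim\mathrm{err}+\theta$.*

*Proof.* Here $g=e_y$. By (4.3) and (4.4), $N(Y)\lesssim\|e_u\|$ and $N(P)\lesssim\|e_y\|\le|||e_y|||$. Hence $N(\xi_y)+N(\xi_p)\lesssim\mathrm{err}$. Now apply the second estimate in (4.1). □

## 5 Examples and lower bounds

Throughout this section, $\Omega=(0,1)^2$ and $\beta=(1,0)^T$. We denote by $\mathcal T^\varepsilon$ the uniform mesh of squares of side $h=1/\lceil20/\varepsilon\rceil$, each cut by a diagonal of the same direction. Thus $\tau:=h/\varepsilon\in[1/21,1/20]$. In all examples $f,y^d,u^d\in V_h$ and the bounds are piecewise constant. In particular $\theta=0$.

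### 5.1 Example 1: a residual at the inflow boundary

Let $\kappa\in(0,1/4]$, to be fixed below, and suppose that
$$\kappa\delta^{1/2}\le d\le\kappa,\qquad s=\kappa^2\delta/d,\qquad\varepsilon\le s.\tag{5.1}$$
Then $20h\le\varepsilon\le s\le d$. Let $D=I\times(0,1)$ be the union of the columns of $\mathcal T^\varepsilon$ that meet $(d,d+s)\times(0,1)$. Then $s\le|I|\le2s$.

Let $\phi_h$ be the sum of the continuous nodal basis functions at the points $(2h,jh)$, $2\le j\le1/h-2$. We choose the data
$$f=A_h\phi_h,\quad y^d=\phi_h,\quad u^d=0,\qquad y^a=y^b=0\ \text{ in }D,\qquad -y^a=y^b=\infty\ \text{ elsewhere}.\tag{5.2}$$
Then $\sigma(v)=\delta^{-1}\chi_Dv$. Since $\phi_h=0$ in $D$, the discrete solution is $(y_h,u_h,p_h)=(\phi_h,0,0)$.

**Lemma 5.1.** *There is $\kappa\in(0,1/4]$, depending only on $\omega$ and $\sigma_0$, such that under (5.1) the data (5.2) on $\mathcal T^\varepsilon$ give $\eta\lesssim1$ and*
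$$\|u-u_h\|\gtrsim\delta^{-1}s^{3/2},\qquad N(p-p_h)\gtrsim\delta^{-1}s^{3/2}(\varepsilon+\alpha s^2)^{-1/2}.$$

*Proof.* The implicit constants in this proof do not depend on $\kappa$.

*Step 1: the estimator.* The function $\phi_h$ is continuous and vanishes near $\partial\Omega$. Integration by parts therefore gives
$$a_h(\phi_h,v)=\sum_{E\in\mathcal E_h^0}\int_E[\![\varepsilon\nabla\phi_h]\!]\{\!\{v\}\!\}+(\partial_1\phi_h+\alpha\phi_h,v)\qquad\forall v\in V_h.\tag{5.3}$$
The same formula holds for $a(\phi_h,v)$ with $v\in V$. Since $|[\![\varepsilon\nabla\phi_h]\!]|\lesssim1$, we see that $f$ is supported in $\{x_1\le4h\}$ and $|f|\lesssim1/\varepsilon$.

We have $\rho_K^2\lesssim\varepsilon$ and $\varepsilon^{-1/2}\rho_E\lesssim1$. The edges on which $\nabla\phi_h$ jumps have total length $O(1)$, and $r^p=0$. Hence $\eta\lesssim1$. By Lemma 4.1, $\xi:=\xi_y\in V$ satisfies $N(\xi)\lesssim1$.

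*Step 2: a bound for the control.* Let $I'\subset(0,1)$ be an interval with $|I'|\ge\varepsilon$, and put $Q=|I'|^{-1/2}\|\xi\|_{I'\times(0,1)}$. Let $\chi(x_1)$ be continuous, equal to $1$ to the left of $I'$, linear on $I'$, and $0$ to the right of $I'$. Then
$$\tfrac12Q^2=-\tfrac12(\chi',\xi^2)=-(\beta\xi,\nabla(\chi\xi))\le|\beta\xi|_*\,|||\chi\xi|||\le N(\xi)\big(N(\xi)+Q\big).$$
Thus $Q\lesssim1$. Taking $I'=(0,1)$ and $I'=I$ gives $\|\xi\|\lesssim1$ and $\|\xi\|_D^2\lesssim s$. The state belonging to the control $0$ is $\hat y=\phi_h+\xi$, so
$$\tfrac\omega2\|u\|^2\le J(\hat y,0)=\tfrac12\|\xi\|^2+\tfrac1{2\delta}\|\xi\|_D^2\lesssim1+\kappa^2/d.\tag{5.4}$$

*Step 3: a dual function.* Let $\lambda\in(0,1+\pi^2]$ be the positive root of $\varepsilon\lambda^2+\lambda=\alpha+\varepsilon\pi^2$. The other root is $-\lambda-1/\varepsilon$. Hence
$$z_0=\big(e^{\lambda x_1}-e^{-(\lambda+1/\varepsilon)x_1}\big)\sin\pi x_2$$
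satisfies $A^*z_0=0$. Fix a smooth function $\zeta$ with $\zeta=1$ on $(-\infty,0]$ and $\zeta=0$ on $[1,\infty)$. Set
$$z=z_0\,\zeta\big((x_1-d)/s\big)\in V,\qquad W=A^*z .$$
Then $\|z\|\lesssim d^{1/2}$. The function $W$ is $\sin\pi x_2$ times a smooth function of $x_1$ supported in $[d,d+s]$, so $W\in V$.

For $x_1\ge d$ and $j\le4$ we have $|\partial_1^jz_0|\lesssim d^{-j}\le s^{-j}$. Since $\varepsilon\le s$, it follows that $|\partial_1^jW|\lesssim s^{-j-1}$ for $j\le2$. Therefore
$$\|AW\|\lesssim s^{-3/2},\qquad|||W|||\lesssim s^{-3/2}(\varepsilon+\alpha s^2)^{1/2}.\tag{5.5}$$

*Step 4: the residual tested with $z$.* Note that $(f,z)=a_h(\phi_h,\Pi z)$ and $\partial_1\phi_h+\alpha\phi_h\in V_h$. So (5.3) gives
$$a(\xi,z)=(f,z)-a(\phi_h,z)=\sum_{E\in\mathcal E_h^0}\int_E[\![\varepsilon\nabla\phi_h]\!]\big(\{\!\{\Pi z\}\!\}-z\big).\tag{5.6}$$
Let $\psi=e^{-x_1/\varepsilon}$. If an edge $E$ contributes to this sum and $x^E$ is its midpoint, then
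$$z=(1-\psi)\sin\pi x_2^E+O(\varepsilon)$$
on the two triangles adjacent to $E$. As $\Pi$ is bounded in $L^\infty$, making this replacement changes (5.6) by $O(\varepsilon)$. The edges within distance $2h$ of the top and bottom boundaries also contribute $O(\varepsilon)$.

For $2h\le x_2\le1-2h$, the function $\phi_h$ is a hat function of $x_1$. Only the vertical edges on $x_1=h,2h,3h$ remain, and on them $[\![\varepsilon\nabla\phi_h]\!]$ equals $-1/\tau$, $2/\tau$ and $-1/\tau$, respectively.

Let $K$ be a triangle with a vertical edge $E$, and let $r$ be the barycentric coordinate of the opposite vertex. On $K$, the function $\psi$ depends only on $r$. So does $\Pi\psi$, because $\Pi$ commutes with the affine map of $K$ that exchanges the endpoints of $E$. Thus $\Pi\psi$ is the projection of $\psi$ onto affine functions of $r$ with weight $1-r$. Its value on $E$ is $\int_0^1k(r)\psi\,dr$, where
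$$k(r)=6(1-r)(1-2r),\qquad\int_0^1r^jk(r)\,dr=\frac{6(1-j)}{(j+1)(j+2)(j+3)} .$$
Averaging over the two sides of an edge on $x_1=ih$ gives
$$\{\!\{\Pi\psi\}\!\}-\psi=-q\,e^{-i\tau},\qquad q=1-\int_0^1k(r)\cosh(\tau r)\,dr\ge\frac{\tau^2}{20}.$$
The inequality holds because all moments of $k$ of order $j\ge2$ are negative. Summing over the edges, we find
$$a(\xi,z)=-\frac{2q}{\pi\tau}e^{-\tau}(1-e^{-\tau})^2+O(\varepsilon).$$
Since $\varepsilon\le\kappa$, there is an absolute constant $c_0>0$ with $|a(\xi,z)|\ge c_0$ for all small $\kappa$.

*Step 5: conclusion.* By (4.4),
$$(e_y,W)=a(e_y,z)=(u,z)+a(\xi,z).$$
By (5.4), $|(u,z)|\lesssim d^{1/2}+\kappa\le2\kappa^{1/2}$. We now fix $\kappa$ so small that $|(e_y,W)|\ge c_0/2$. As $W$ is supported in $\overline D$, the adjoint equation gives
$$|a(W,p)|=(1+\delta^{-1})|(e_y,W)|\ge\frac{c_0}{2\delta}.$$
The left-hand side is at most $\|AW\|\,\|p\|$, and by (4.2) it is also at most $|||W|||\,N(p)$. The assertions follow from (5.5) and $p=-\omega u$. □

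From now on $\kappa$ has this value.

**Remark 5.2.** The choice $y^a=y^b$ in $D$ is only a convenience.

(a) Take $-y^a=y^b=\nu>0$ in $D$. The discrete solution and $\eta$ do not change, and the exact solution depends continuously on $\nu$. So Lemma 5.1 remains true for sufficiently small $\nu$.

(b) Take $M>\|y\|_{L^\infty}$, and set $y^a=-\infty$, $y^b=-M$ and $y^d=M/\delta$ in $D$. Both solutions and $\eta$ are unchanged. There is now only an upper bound, and it is strictly active in $D$.

### 5.2 Example 2: a discrete state with jumps

Now let $y^a=-\infty$ and $y^b=0$. A discontinuous state can stay positive up to $\partial\Omega$, whereas the exact state must form a layer there. The next lemma measures the effect of this layer on the adjoint.

**Lemma 5.3.** *Let $y^a=-\infty$, $y^b=0$, $\theta=0$ and $\varepsilon\ge\kappa\delta^{1/2}$. Suppose that on some mesh*
$$\tfrac12\le y_h\le2,\qquad\eta\le C_0,\qquad\|f+u_h\|\le C_0\varepsilon^{-1/2}.$$
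*Then, with constants that may also depend on $C_0$,*
$$\|P\|\gtrsim\varepsilon^{1/4}\delta^{-3/8},\qquad|||P|||\gtrsim\varepsilon^{1/4}\delta^{-5/8}.$$

*Proof.* Put $b=\varepsilon^{1/2}\delta^{1/4}\le1$ and $y_+=\max\{y,0\}$. Then $\delta^{1/2}\lesssim b\lesssim\varepsilon$ and $\varepsilon/b^2=\delta^{-1/2}$. By (4.8), $X^2\lesssim b/\delta$. Since $|y_+-y_h|\le\delta|g|$, the bounds (4.6) give
$$\|y_+-y_h\|^2\lesssim b,\qquad\|f+u\|^2\lesssim\varepsilon^{-1}+b/\delta\lesssim b/\delta .$$
In particular, $\|y_+\|_S^2\lesssim b$ on $S=(0,b)\times(0,1)$.

We use a Caccioppoli argument. Let $\varphi=\max\{0,1-x_1/b\}$ and test the state equation with $\varphi^2y_+$. The convection term equals $-(\varphi\varphi',y_+^2)\ge0$, and the reaction term is nonnegative. Hence
$$\varepsilon\|\nabla(\varphi y_+)\|^2\le\varepsilon b^{-2}\|y_+\|_S^2+\|f+u\|\,\|y_+\|_S\lesssim\varepsilon/b+b\delta^{-1/2}=2\varepsilon/b .$$
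Let $0<\nu\le1/2$. Since $y_+=0$ on $x_1=0$, Poincaré's inequality gives
$$\|y_+\|_{(0,\nu b)\times(0,1)}\le2\nu b\,\|\nabla(\varphi y_+)\|\lesssim\nu b^{1/2}.$$

Fix a nonnegative, nonzero $v_0\in C_c^\infty(0,1)$, and let $v=v_0(x_1/(\nu b))\sin\pi x_2$. With constants $c,C>0$ independent of $\nu$,
$$(y_h-y_+,v)\ge\nu b\,(c-C\nu^{1/2}).$$
Fix $\nu$ so that the right-hand side is at least $c\nu b/2$. Because $g\le(1+\delta^{-1})(y_+-y_h)$, we obtain
$$|a(v,P)|=|(g,v)|\gtrsim b/\delta .$$
On the other hand, $b\lesssim\varepsilon$ and (4.3) imply $\|Av\|\lesssim\varepsilon b^{-3/2}$ and $N(v)\lesssim(\varepsilon/b)^{1/2}$. Using $a(v,P)=(Av,P)$ and (4.2), we conclude that
$$\|P\|\gtrsim\frac{b^{5/2}}{\delta\varepsilon}=\varepsilon^{1/4}\delta^{-3/8},\qquad|||P|||\gtrsim\frac{b^{3/2}}{\delta\varepsilon^{1/2}}=\varepsilon^{1/4}\delta^{-5/8}.\qquad\square$$

The lemma applies even to constant data.

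**Proposition 5.4.** *Fix $\varepsilon$, $\alpha$ and any triangulation of the unit square. Let $f=u^d=0$, $y^d=1$, $y^a=-\infty$ and $y^b=0$. There is $c>0$, depending on the fixed quantities, such that for all sufficiently small $\delta$*
$$\|u-u_h\|>c\,\delta^{-3/8}\eta,\qquad|||p-p_h|||>c\,\delta^{-5/8}\eta .$$

*Proof.* The solutions and the estimator are positively homogeneous in $y^d$, so we may take $y^d=\ell:=1+1/\delta$. If $y_h>0$, the system (3.1) becomes
$$u_h=A_hy_h,\qquad p_h=-\omega u_h,\qquad A_h^*p_h=\ell(y_h-1).$$
Its solution $y_h=(\mathrm{Id}+\omega\ell^{-1}A_h^*A_h)^{-1}1$ tends to $1$ as $\delta\to0$. For small $\delta$ it lies in $[1/2,2]$ and is therefore the discrete state.

The functions $y_h$, $u_h$, $p_h$ and $y_h-y^d+\sigma(y_h)=A_h^*p_h$ remain bounded as $\delta\to0$. Hence $\eta$ remains bounded, and by Lemma 4.1 so does $N(\xi_p)$. Now apply Lemma 5.3 and use $-\omega e_u=e_p=P+\xi_p$. □

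### 5.3 Sharpness of the reliability estimates

**Theorem 5.5.** *Let $\Omega=(0,1)^2$ and $\beta=(1,0)^T$. For all $\varepsilon,\delta\in(0,1]$ and $\alpha\in[0,1]$, there are data on $\mathcal T^\varepsilon$ with $\theta=0$, $\eta\lesssim1$ and*
$$\|u-u_h\|\gtrsim\gamma\delta^{-1/4},\qquad|||p-p_h|||\gtrsim\gamma\delta^{-1/2},\qquad\mathrm{err}\gtrsim R(\varepsilon,\delta,\alpha).$$
*Thus all three factors in Theorem 4.3 are optimal up to constants.*

*Proof.* Suppose first that $\varepsilon\le\kappa\delta^{1/2}$. Then $\gamma\le2$ and $R\lesssim\delta^{-1/4}(\varepsilon+\alpha\delta)^{-1/2}$. Take Example 1 with $d=s=\kappa\delta^{1/2}$. Lemma 5.1 gives the first and third bounds. In that example $\xi_p=0$ and $P=p$, so (4.7) and (4.2) give the second:
$$\delta^{-1/2}\lesssim\omega\|u\|^2\le X^2=a(\xi_y,p)\le N(\xi_y)\,|||p|||\lesssim|||p||| .$$

Suppose next that $\varepsilon\ge\kappa\delta^{1/2}$. Then $\gamma\lesssim\varepsilon^{1/4}\delta^{-1/8}$ and $R\lesssim\varepsilon^{1/4}\delta^{-5/8}$. Take
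$$f=A_h1,\qquad y^d=1+1/\delta,\qquad u^d=0,\qquad y^a=-\infty,\qquad y^b=0 .$$
The discrete solution is $(1,0,0)$, and $r^p=0$ and $\xi_p=0$.

The form $a_h(1,v)-\alpha(1,v)$ consists of boundary terms only. Hence $r^y=f-\alpha$ is supported in the elements adjacent to $\partial\Omega$ and has size $O(1/\varepsilon)$. This gives $\|f\|\lesssim\varepsilon^{-1/2}$ and $\sum_K\rho_K^2\|r^y\|_K^2\lesssim1$. The jump terms are $O(1)$, because $h$ is comparable to $\varepsilon$ and $y_h$ jumps only on $\partial\Omega$. So $\eta\lesssim1$, and Lemma 5.3 with $P=p=-\omega u$ gives all three bounds. □

### 5.4 Estimators of finite range

Consider an arbitrary estimator $\tilde\eta=(\sum_K\tilde\eta_K^2)^{1/2}$ on a given mesh. We say that it has *range $L$* if for every $K$ there is a set $U_K$ of diameter at most $L$, independent of the data, such that $\tilde\eta_K$ is determined by the restrictions to $U_K$ of
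$$f,\ y^d,\ u^d,\ y^a,\ y^b,\ y_h,\ u_h,\ p_h .$$
The indicators may depend in any way on the mesh, on $K$ and on the parameters. They may, for instance, involve exact solutions of local control problems.

We require efficiency only in the absence of multipliers:
$$\tilde\eta\le C_{\rm eff}\,\mathrm{err}\qquad\text{whenever }\theta=0\text{ and }\sigma(y)=\sigma(y_h)=0.\tag{5.7}$$

**Theorem 5.6.** *Let $\Omega=(0,1)^2$, $\beta=(1,0)^T$ and $\alpha=1$, and assume (5.1). Let $\tilde\eta$ be an estimator of range $d/2$ on $\mathcal T^\varepsilon$ that satisfies (5.7). Then for the data (5.2), $\mathrm{err}>0$ and*
$$\mathrm{err}\gtrsim C_{\rm eff}^{-1}\,\delta^{-1}s^{3/2}(\varepsilon+s^2)^{-1/2}\,\tilde\eta .$$
*In particular:*

1. *If $d=\kappa\delta^{1/2}$ and $\varepsilon\le d$, then $\mathrm{err}\gtrsim C_{\rm eff}^{-1}R(\varepsilon,\delta,1)\,\tilde\eta$.*
2. *If $\varepsilon\le s^2$, then $\mathrm{err}\gtrsim C_{\rm eff}^{-1}(\delta d)^{-1/2}\,\tilde\eta$.*

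*Proof.* We compare (5.2) with two problems from which it cannot be distinguished locally.

In problem (a), keep $f$, $y^d$ and $u^d$, and remove the constraints. The discrete solution is still $(\phi_h,0,0)$, and $\eta\lesssim1$. This problem does not depend on $\delta$, so Theorem 4.3 with $\delta=\alpha=1$ gives $\mathrm{err}^{(a)}\lesssim1$.

In problem (b), keep the constraints and set $f=y^d=u^d=0$. Both the exact and the discrete solution vanish, so $\mathrm{err}^{(b)}=0$.

All multipliers vanish in both problems. By (5.7), $\tilde\eta^{(a)}\lesssim C_{\rm eff}$ and $\tilde\eta^{(b)}=0$.

The data and discrete solution of (5.2) agree with those of (a) outside $\overline D$, and with those of (b) outside $\{x_1\le4h\}$. These two sets are at distance at least $d-5h\ge3d/4$, so no $U_K$ meets both. For every $K$ we therefore have $\tilde\eta_K=\tilde\eta_K^{(a)}$ or $\tilde\eta_K=\tilde\eta_K^{(b)}=0$. Thus
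$$\tilde\eta\le\tilde\eta^{(a)}\lesssim C_{\rm eff},$$
and Lemma 5.1 gives the main estimate. The two special cases follow by inserting $s=\kappa^2\delta/d$. □

Distribute the edge terms of $\eta$ among the adjacent elements. On $\mathcal T^\varepsilon$, the resulting indicators have range at most $3\sqrt2\,h\le d/2$. By Lemma 4.4, $\eta$ satisfies (5.7) with $C_{\rm eff}\lesssim1$. Hence, for $\alpha=1$ and $\varepsilon\le\kappa\delta^{1/2}$, Theorems 4.3 and 5.6 show that the estimator of [12] has the smallest possible order of reliability constant in this class. The class includes indicators that see of order $\delta^{1/2}/\varepsilon$ layers of elements. The proof of Theorem 5.6 also applies with the separated bounds of Remark 5.2(a).

### 5.5 Example 3: Lavrentiev-based regularization

In the Lavrentiev approach, the penalty is dropped from $J$ and the constraint $y^a\le\delta_Lu+y\le y^b$ is imposed, with $\delta_L>0$. Following [5], the estimator of [12] uses the modified adjoint $\bar p_h$, defined by $A_h^*\bar p_h=\Pi(y_h-y^d)$. It is given by $\eta$, with $\bar p_h$ in place of $p_h$ and without $\sigma(y_h)$. For this estimator there is no finite reliability constant, even with all parameters fixed.

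**Proposition 5.7.** *Let $\alpha>0$ and $\delta_L>0$, and let the mesh contain a triangle $K$ with no boundary edge. There are data in $V_h$ for which the Lavrentiev-based estimator and $\theta$ vanish, but $u\ne u_h$.*

*Proof.* We first construct $q_h\in V_h$ with $q_h=1$ and $A_h^*q_h=0$ on $K$. For each edge $E$ of $K$, let $\lambda_E\in V_h$ be a nonzero function that is supported on the neighbor across $E$ and vanishes on $E$. For $\psi\in V_h$ supported in $K$,
$$a_h(\psi,\lambda_E)=-\int_E\{\!\{\varepsilon\nabla\lambda_E\}\!\}\cdot[\![\psi]\!]=c_E\int_E\psi,\qquad c_E\ne0 .$$
The three edge integrals form a basis of the dual of $\mathbb P_1(K)$. So we can take $q_h$ to be $\chi_K$ plus a suitable combination of the $\lambda_E$.

Put $\mu_h=A_h^*q_h$, and choose
$$f=y^d=0,\qquad\omega u^d=q_h+\delta_L\mu_h,\qquad -y^a=y^b=\chi_K .$$
Let $(v_h,w_h)$ be a feasible pair of discrete state and control. Then $A_hv_h=w_h$, and $v_h+\delta_Lw_h=0$ outside $K$. Since $\mu_h=0$ on $K$,
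$$\omega(u^d,w_h)=(\mu_h,v_h+\delta_Lw_h)=0 .$$
Hence $y_h=u_h=0$ is optimal. Then $\bar p_h=0$, and the estimator vanishes.

Now take $\varphi\in C_c^\infty(K)$ with $\int\varphi\ne0$. The pair $(t\varphi,tA\varphi)$ is feasible for the continuous problem when $|t|$ is small. The derivative of the cost at $t=0$ is
$$-\omega(u^d,A\varphi)=-\alpha\int\varphi\ne0 .$$
Thus $u\ne0$. □

The consistency error $e_{c,h}$ in [12, Thm. 4.4] therefore cannot be omitted. Nor can it enter to the first power, as printed there: multiplying all data of this example by $t>0$ multiplies the error by $t$ and $e_{c,h}$ by $t^2$.

## 6 Conclusions

For constant coefficients and fixed control cost, the worst-case reliability constant of the Moreau–Yosida-based SIPG estimator is at most of order (1.1) on convex polygons, and exactly of this order on the unit square. In the convection dominated regime with $\alpha=1$, the loss is shared by all estimators of range $\kappa\delta^{1/2}/2$ that are uniformly efficient when the multiplier vanishes.

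These are worst-case statements about the error measure of [12]. They do not exclude better behavior for particular data or in other norms. We have not determined the efficiency constant in the presence of active constraints, or whether the factor $(\delta d)^{-1/2}$ in Theorem 5.6 can be attained.
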